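# Oscillating Diagonal Controls for Nonlinear Monotone Problems: A Critical Contrast for Turning the Axes in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study limits of a monotone Dirichlet problem with energy $\int\sum_i\delta_i|\partial_iy|^p\,dx$, $p>2$, when the controls $\alpha\le\delta_i\le\beta$ obey no solenoidal constraint. We ask when the limit energy has the same form with respect to some system of axes. For periodic controls in the plane, the answer changes at $\beta/\alpha=(3+2\sqrt2)^p$. Below this value it happens exactly for controls that become solenoidal after a reparametrization of each coordinate, and the axes do not move. Above it there are other such controls, and one of them turns the axes by exactly $45^\circ$. For $2<p\le3$ the same number is the sharp threshold for turning the axes by arbitrary sequences of planar controls. In every dimension, every system of axes is reached in the limit at some finite contrast.

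**Keywords.** Control in coefficients, orthotropic $p$-Laplacian, G-closure, quasiconformal mappings, convex integration.

**Mathematics Subject Classification (2020).** 35B27, 35J92, 49J45, 30C62.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $N\ge 2$, and let $p>2$. Kogut, Kupenko and Leugering [12, 13] consider the minimization of $\int_\Omega|y-y_d|^p\,dx$ over matrix-valued coefficients. In the diagonal setting of [13], the control $\mathcal U=\operatorname{diag}\{\delta_1,\dots,\delta_N\}$ and the state $y$ satisfy

$$-\sum_{i=1}^N\partial_i\big(\delta_i|\partial_iy|^{p-2}\partial_iy\big)+|y|^{p-2}y=f,\qquad y\in W_0^{1,p}(\Omega),\tag{1}$$

$$0<\alpha\le\delta_i\le\beta\quad\text{a.e.}\tag{2}$$

Their controls are also of solenoidal type: each $\partial_i\delta_i$ stays in a compact subset of $W^{-1,q}(\Omega)$, where $q=p/(p-1)$. This keeps the limit of a minimizing sequence within the class (1).

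We ask how far such a condition is necessary. Suppose that controls subject only to (2) produce a limit equation which is of the form (1) in *some* linear coordinates. Must the oscillations be essentially solenoidal? Can the new axes differ from the old ones?

For $p=2$ there is no rigidity. Every quadratic form has principal axes, and an oblique laminate turns them at any contrast $\beta/\alpha>1$. For $p>2$ the answer is governed by the number

$$\kappa_p=(3+2\sqrt2)^p,$$

which tends to $17+12\sqrt2\approx34$ as $p\downarrow2$. We prove the following.

- **Periodic controls, $N=2$** (Theorem 5.4). If $\beta/\alpha<\kappa_p$, the form (1) survives homogenization only when the control is solenoidal up to a reparametrization of each coordinate, and the axes do not move. If $\beta/\alpha>\kappa_p$, both assertions fail. In particular, the operator with constant control $\sqrt{\alpha\beta}\,I$, rotated by $45^\circ$, is then an exact homogenized operator.
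- **Arbitrary sequences, $N=2$** (Theorem 5.5). For $2<p\le3$, the axes can be turned if and only if $\beta/\alpha\ge\kappa_p$. For $p>3$ we only locate the threshold between $p2^p$ and $\kappa_p$.
- **Any $N\ge2$** (Theorem 5.6). Every constant-coefficient operator of this form, with arbitrary axes, is a limit of diagonal ones at some finite contrast.

The closest earlier result is the theorem of Marino and Spagnolo [15] for $p=2$, by which scalar coefficients of bounded contrast generate every symmetric elliptic matrix. Camar-Eddine and Seppecher [5] described the linear limits at unbounded contrast for $N\ge3$. We know of no earlier study of the question above for $p\ne2$.

Several tools are borrowed. The equality case of Clarkson's inequality is used as by Lamperti [14]. Univalence of planar correctors goes back, in the linear case, to Alessandrini and Nesi [1]. Separating sets of gradients by quasiconformal mappings is the idea of Faraco and Székelyhidi [8], and we use it through the reduced Beltrami equation [2, 4]. The translation method and the change of variables in Lemma 5.1 are standard for composites [16]. Our construction is convex integration [11, 17] around a degenerate $T_4$ configuration of the kind studied in [11, 18], and no novelty is claimed for that configuration.

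The main new step is Proposition 3.3. It turns two correctors of the nonlinear problem into one quasiconformal mapping, whose distortion in the periodic case is at most $(\beta/\alpha)^{1/p}$.

## 2. Problem setting

Throughout, $p>2$ and $\phi(t)=|t|^{p-2}t$. We write $\langle\cdot\rangle_B$ for the mean over $B$, and $\langle\cdot\rangle$ for the mean over the unit cube. Periodic means $\mathbb Z^N$-periodic. A matrix is *monomial* if each row and each column contains exactly one nonzero entry.

**Admissible controls.** A control is a measurable diagonal matrix satisfying (2). For $p>2$ this is the whole class $M_p^{\alpha,\beta}$ of [13]. Indeed, apply the monotonicity condition of that class to the vectors $e_j+t\xi$ and $e_j$, divide by $t^2$, and let $t\to0$. This gives $\xi_j\sum_ia_{ij}\xi_i\ge0$ for all $\xi$, so $a_{ij}=0$ for $i\ne j$.

**Effective laws.** The *effective law* of a periodic control is

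$$W(\xi)=\min\Big\{\Big\langle\sum_i\delta_i|\partial_iu|^p\Big\rangle:\ u\in W^{1,p}_{loc}(\mathbb R^N),\ u-\xi\cdot x\text{ periodic}\Big\}.\tag{3}$$

The minimizer is the *corrector* for $\xi$. It is unique up to a constant, and is characterized by the fact that its flux $\sigma=(\delta_i\phi(\partial_iu))_i$ is divergence free. We denote by $\mathcal G_N^{\alpha,\beta}$ the set of pointwise limits of sequences of effective laws.

Every sequence of controls has a subsequence whose energies $\Gamma$-converge, on all open subsets of $\Omega$, to $\int W(x,\nabla y)\,dx$ with $W(x,\cdot)$ convex [7, Chapter 20]. We call $W$ a *limit law*. For each $f\in W^{-1,q}(\Omega)$, the states then converge weakly in $W_0^{1,p}(\Omega)$ to the solution of the corresponding limit problem. The following fact is standard (compare [3]).

**Lemma 2.1.** *If $W$ is a limit law, then $W(x,\cdot)\in\mathcal G_N^{\alpha,\beta}$ for a.e. $x$. Every element of $\mathcal G_N^{\alpha,\beta}$ is a constant limit law.*

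*Proof.* Restrict the controls to a cube $Q$ centred at $x_0$ and extend them periodically. Recovery sequences can be chosen with prescribed boundary values [7, Theorem 21.1]. Hence the effective laws converge to $W_Q(\xi)=\min\langle W(\cdot,\xi+\nabla\varphi)\rangle_Q$, where the minimum is over $Q$-periodic $\varphi$.

Let $x_0$ be a Lebesgue point of every $W(\cdot,\xi)$, and let $Q$ shrink. Along a subsequence, the rescaled integrands converge a.e. to $W(x_0,\cdot)$, so their integrals $\Gamma$-converge [7, Theorem 5.14]. The same argument and Jensen's inequality give $W_Q\to W(x_0,\cdot)$. The converse follows from periodic homogenization and a diagonal argument. □

**Orthotropic laws.**

**Definition 2.2.** A law $W$ is *orthotropic* if $W(\sum_js_j\xi^j)=\sum_j|s_j|^p$ for some basis $\xi^1,\dots,\xi^N$. It is *diagonal* if $W(\xi)=\sum_ic_i|\xi_i|^p$. A planar periodic control is *separable* if

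$$\delta_1=A_1(x_1)B_1(x_2),\qquad\delta_2=A_2(x_2)B_2(x_1).$$

**Remark 2.3.** For a separable control, define $\chi_i$ by $\chi_i'=A_i^{1-q}/\langle A_i^{1-q}\rangle$. In the variables $\chi_1(x_1),\chi_2(x_2)$, the $i$-th coefficient of the energy does not depend on the $i$-th variable, so the control becomes solenoidal. The correctors are $\xi_1\chi_1(x_1)+\xi_2\chi_2(x_2)$, and the effective law is diagonal.

**Lemma 2.4.** *Let planar effective laws $W_k$ converge to an orthotropic law with basis $\xi^1,\xi^2$. Let $u_j^k$ be the correctors for $\xi^j$, and set*

$$e_k=\sum_{i=1}^2\min\{|\partial_iu_1^k|,|\partial_iu_2^k|\}^p.\tag{4}$$

*Then $\langle e_k\rangle\to0$.*

*Proof.* With $c=2(2^{p/2}-2)>0$ we have

$$|a+b|^p+|a-b|^p\ge2(a^2+b^2)^{p/2}\ge2|a|^p+2|b|^p+c\min\{|a|,|b|\}^p.$$

Write the correctors for $\xi^1\pm\xi^2$ as $\tilde u_1^k\pm\tilde u_2^k$. Apply the inequality to $\partial_i\tilde u_1^k$ and $\partial_i\tilde u_2^k$, multiply by $\delta_i^k$, sum and average. The left side tends to $4$, while the energy of $\tilde u_j^k$ is at least $W_k(\xi^j)\to1$.

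Hence the assertion holds for the functions $\tilde u_j^k$, and these are asymptotically minimizing in (3). By uniform convexity, $\langle|\nabla\tilde u_j^k-\nabla u_j^k|^p\rangle\to0$. □

## 3. On stream functions and fine properties of correctors

In Sections 3 and 4 we take $N=2$ and identify $\mathbb R^2$ with $\mathbb C$. We write $\xi\wedge\eta=\xi_1\eta_2-\xi_2\eta_1$. A divergence-free flux has the form $\sigma=(\partial_2v,-\partial_1v)$, where $v$ is its *stream function*, and then $\sigma\cdot\nabla u=\nabla u\wedge\nabla v$.

**3.1. Regular pairs.** Consider $w=(u,v)\in W^{1,p}_{loc}(\mathbb R^2)\times W^{1,q}_{loc}(\mathbb R^2)$ such that, for some $c>0$,

$$J:=\nabla u\wedge\nabla v\ge c\,(|\nabla u|^p+|\nabla v|^q)\quad\text{a.e.}\tag{5}$$

Then $J$, $|\nabla u|^p$ and $|\nabla v|^q$ are comparable. Since $J$ is a null Lagrangian, $u$ and $v$ are quasiminimizers of the $p$- and $q$-Dirichlet integrals. They therefore satisfy Caccioppoli's inequality, local Hölder estimates and the strong maximum principle [9, Chapters 6 and 7].

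Mollification gives the degree formula

$$\int_O\Phi(w)J\,dx=\deg(w,O,V)\int_V\Phi,\qquad\Phi\in C_c(V),\tag{6}$$

whenever $O$ is bounded and open, and $V$ is a domain disjoint from $w(\partial O)$.

**Definition 3.1.** We call $w$ a *regular pair* if it satisfies (5), is proper, and

$$\int_{\mathbb R^2}\Phi(w)J\,dx=\int_{\mathbb R^2}\Phi\qquad\forall\,\Phi\in C_c(\mathbb R^2).\tag{7}$$

Identity (7) extends to nonnegative Borel functions $\Phi$. The rescaling $w\mapsto(w(x+r\,\cdot)-w(x))/r$ preserves regular pairs and the constant $c$.

A corrector for $\xi\ne0$ and its stream function form a regular pair. Indeed, $w$ is then a continuous periodic perturbation of a linear map with determinant $\langle J\rangle=W(\xi)>0$, so (6) gives (7).

Put $\rho(s,t)=|s|^p+|t|^q$. Since $1/p+1/q=1$, the area of $\{\rho<R\}$ equals $\omega R$ for a constant $\omega$.

**Lemma 3.2.** *There are $\varepsilon,C>0$, depending only on $p$ and $c$, such that for every regular pair and every disc $B=B(x,r)$,*

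$$\langle J^{1+\varepsilon}\rangle_B^{1/(1+\varepsilon)}\le C\langle J^{-\varepsilon}\rangle_B^{-1/\varepsilon},\tag{8}$$

$$\langle J\rangle_B\le C\rho\Big(\frac{w(x')-w(x)}r\Big)\qquad\forall\,x'\in\partial B.\tag{9}$$

*In particular, $J>0$ a.e.*

*Proof.* We may assume $x=0$, $r=1$ and $w(0)=0$. Put $\varrho=\rho\circ w$ and $R(t)=\max_{|x|\le t}\varrho$.

Each set $\{\varrho<R_0\}$ is connected. Indeed, each component is bounded, and $w$ is not constant on it. By (5) and (6), its degree over $\{\rho<R_0\}$ is positive. By (7), these degrees add up to one.

For $0<R_0<R_1$, put $\ell=\log(R_1/R_0)$ and let $\varphi$ be $\ell^{-1}\log(\varrho/R_0)$ truncated to $[0,1]$. Its gradient vanishes outside $\{R_0<\varrho<R_1\}$, and on that set

$$|\nabla\varphi|\le\ell^{-1}\big(p\varrho^{-1/p}|\nabla u|+q\varrho^{-1/q}|\nabla v|\big).$$

By (7), the integral of $J/\varrho$ over that set equals $\omega\ell$. Hölder's inequality yields

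$$\int_{B_3}|\nabla\varphi|\,dx\le C(\ell^{-1/q}+\ell^{-1/p}).\tag{10}$$

By the maximum principle for $u$ and $v$, every circle $|x|=t'\ge t$ contains a point where $\varrho\ge R(t)/2$. We apply (10) twice.

First let $R(1/2)<R_0<R_1=R(2)/2$. Then $\varphi=0$ on $B_{1/2}$, and $\varphi$ takes the value $1$ on each circle $S$ with radius in $(2,3)$. Thus $1\le\langle\varphi\rangle_S+\int_S|\nabla\varphi|$ for almost all such circles. Integration in the radius and Poincaré's inequality bound the left side of (10) from below, so $\ell\le C$.

Next let $\min_{|x|=1}\varrho<R_0<R_1=R(1/2)/2$. By connectedness, $\varphi$ takes both values $0$ and $1$ on each circle with radius in $(1/2,1)$. Again $\ell\le C$.

Combining these bounds with (7) and the local oscillation estimates, we get

$$\int_{B_2}J\,dx\le\omega R(2)\le CR(1/2)\le C'\min\Big\{\int_{B_1}J\,dx,\ \min_{|x|=1}\varrho\Big\}.$$

This proves (9) and shows that $J$ is doubling. The Caccioppoli and Sobolev–Poincaré inequalities now give

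$$\langle J\rangle_{2B}\le C\langle J\rangle_B\le C'\langle J^\vartheta\rangle_{2B}^{1/\vartheta},\qquad\vartheta=\frac2{p+2}.$$

Thus $J^\vartheta$ satisfies a reverse Hölder inequality on all discs. The exponent improves by Gehring's lemma, and $J^\vartheta$ is a Muckenhoupt weight [6]. These two facts give (8). □

**3.2. A quasiconformal change of unknowns.**

**Proposition 3.3.** *Let $w_j=(u_j,v_j)$, $j=1,2$, be regular pairs with Jacobians $J_j$, and assume*

$$\nabla u_1\wedge\nabla v_2=\nabla u_2\wedge\nabla v_1=0\quad\text{a.e.}\tag{11}$$

*Then $u=(u_1,u_2)$ is injective, and $\det\nabla u$ is nonzero and of one sign a.e. Put $\mu_j=J_j/|\det\nabla u|$. There is a map $T=(T_1,T_2)$, with $T_j$ a strictly increasing function of $u_j$, such that*

$$\nabla T_1=\mu_2^{1/p}\nabla u_1,\qquad\nabla T_2=\mu_1^{1/p}\nabla u_2.\tag{12}$$

*If $\det\nabla u>0$, then $T$ is a quasiconformal homeomorphism of the plane.*

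*Proof.* All four gradients are nonzero a.e. by Lemma 3.2. Hence $\nabla u_2=\nu\nabla v_1$ with $\nu\ne0$, and $\nu J_1=\det\nabla u\in L^1_{loc}$.

By (7), preimages of null sets under $w_1$ are null. By (7) and the area formula [10], $w_1$ is injective on a Borel set of full measure. Therefore $\nu=\tilde\nu\circ w_1$ with $\tilde\nu\in L^1_{loc}(\mathbb R^2)$.

For $\Phi\in C_c^\infty(\mathbb R^2)$, the function $\Phi\circ w_1$ lies in $W^{1,q}$ and has compact support. Thus, by (11) and (7),

$$0=\int\nabla(\Phi\circ w_1)\wedge\nabla u_2\,dx=\int(\partial_1\Phi)(w_1)\,\nu J_1\,dx=\int\tilde\nu\,\partial_1\Phi.$$

So $\tilde\nu(s,t)=g'(t)$ for a locally absolutely continuous $g$, and $\nabla u_2=g'(v_1)\nabla v_1$. The chain rule, justified by truncating $g'$, gives $u_2=g(v_1)$ after adding a constant to $g$.

A local extremum of $g$ would give a local extremum of $u_2$. This is excluded by the strong maximum principle and $J_2>0$. Hence $g$ is strictly monotone, and $\det\nabla u=g'(v_1)J_1$ has one sign. Since $\mu_1=1/|g'(v_1)|$, the function

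$$T_2=\pm\int_0^{v_1}|g'(t)|^{1/q}\,dt,$$

with the sign of $g'$, satisfies (12). It is a strictly increasing function of $u_2$. Exchanging the indices gives $T_1$.

Both $|\nabla T_1|$ and $|\nabla T_2|$ are comparable to $(|\nabla u_1||\nabla u_2|)^{1/q}$. This quantity lies in $L^2_{loc}$, because $4/q\le p$. The two gradients are parallel to $\nabla u_1$ and $\nabla v_1$, so by (5) the angle between them stays away from $0$ and $\pi$. Thus $T$ or $\overline T$ is a nonconstant quasiregular map. In particular, it is open and maps null sets to null sets [2].

The components of $T$ are strictly monotone functions of $u_1$ and $v_1$, so $T$ is injective on a set of full measure. By the two properties just mentioned, it is injective everywhere, and so is $u$. Finally, a quasiconformal map defined on the whole plane is onto. □

We shall use the following uniqueness theorem ([4], [2, Section 6.2]): *if $g\in W^{1,2}_{loc}$ is a homeomorphism of $\mathbb C$ which fixes $0$ and $1$ and satisfies $|g_{\bar z}|\le k_0|\operatorname{Im}g_z|$ a.e. with $k_0<1$, then $g(z)=z$.*

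**Corollary 3.4.** *In Proposition 3.3, assume that $\det\nabla u>0$ and that, for some $k_0<1$ and both signs,*

$$|T_{\bar z}|<k_0\,|\operatorname{Im}(e^{\pm i\pi/4}T_z)|\quad\text{a.e.}\tag{13}$$

*Then $u_1(x+rd)\ne u_1(x)$ for all $x$, all $r>0$, and $d=(1,\pm1)$.*

*Proof.* Otherwise $T(x+rd)-T(x)$ is purely imaginary and nonzero. For one choice of sign and some real $\tau\ne0$, the map

$$g(z)=e^{\pm i\pi/4}\,\frac{T(x+rdz)-T(x)}{\tau rd}$$

then fixes $0$ and $1$. It satisfies $|g_{\bar z}|<k_0|\operatorname{Im}g_z|$, so it is the identity. But the identity violates this strict inequality. □

## 4. Rigidity of the axes below the critical contrast

**4.1. Periodic controls.**

**Proposition 4.1.** *Let $\beta/\alpha<\kappa_p$. A planar periodic control with an orthotropic effective law is separable.*

*Proof.* Order the basis so that $\xi^1\wedge\xi^2>0$, and let $u_1,u_2$ be the correctors. Lemma 2.4, applied to a constant sequence, gives $\partial_iu_1\,\partial_iu_2=0$ for $i=1,2$. Hence (11) holds, and $\nabla u$ is monomial a.e. by Lemma 3.2. Its determinant has one sign and positive mean, so it is positive.

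The matrix $\nabla T$ is also monomial. By (12), the lengths of its rows satisfy

$$\frac{|\nabla T_1|^p}{|\nabla T_2|^p}=\frac{J_2/|\nabla u_2|^p}{J_1/|\nabla u_1|^p}\in\Big\{\frac{\delta_2}{\delta_1},\frac{\delta_1}{\delta_2}\Big\}.$$

Put $K=(\beta/\alpha)^{1/p}$. Since $T_z$ is nonzero and either real or purely imaginary,

$$|T_{\bar z}|\le\frac{K-1}{K+1}|T_z|=\sqrt2\,\frac{K-1}{K+1}\,|\operatorname{Im}(e^{\pm i\pi/4}T_z)|.$$

The last coefficient is less than $1$ precisely when $K<3+2\sqrt2$. So Corollary 3.4 applies.

By continuity in $r$, the increment $u_1(x+rd)-u_1(x)$ has the sign of its value at $r=1$, which is $\xi^1\cdot d$. Hence $\nabla u_1$ lies a.e. in a single closed quarter-plane bounded by the two diagonals. Being parallel to a coordinate axis, it has a fixed direction.

After relabelling, $u_1=u_1(x_1)$ and $u_2=u_2(x_2)$. The corrector equations then say that $\delta_i\phi(u_i'(x_i))$ does not depend on $x_i$. This is separability. □

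**4.2. Arbitrary sequences of controls.** We now apply Corollary 3.4 to blow-up limits. Their gradients need not be monomial, so (13) requires a different argument. Set

$$m=2-\sqrt2,\qquad M=2+\sqrt2,\qquad\alpha_*=mM^{1-p},\qquad\beta_*=Mm^{1-p}.\tag{14}$$

Then $mM=2$, $m+M=4$, $\beta_*/\alpha_*=\kappa_p$ and $\alpha_*\beta_*=2^{2-p}$. In this subsection we work under the following hypothesis.

**(H)** Either $2<p\le3$ and $\beta/\alpha<\kappa_p$, or $\beta/\alpha\le p2^p$.

We may multiply all controls by a constant. In the first case we arrange $\alpha_*<\alpha\le\beta<\beta_*$ and put $\theta=p-2$. In the second we arrange $2^{1-p}\le\alpha\le\beta\le2p$ and put $\theta=0$.

A pair of matrices $(F,\Sigma)$ is a *pure state* if $F$ is monomial, $\det F>0$, and $\Sigma_{ji}=\delta_i\phi(F_{ji})$ for some $\delta_1,\delta_2\in[\alpha,\beta]$. Define

$$L_Z(F,\Sigma)=(\Sigma-Z):(F-Z)+\theta\det(F-Z),$$

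$$P=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad D(a,b)=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad\widetilde D(a,b)=\begin{pmatrix}0&a\\-b&0\end{pmatrix}.$$

**Lemma 4.2.** *Assume (H). There is $\varepsilon_0\in(0,\pi/4)$ such that $L_Z>0$ on all pure states whenever $Z$ is the matrix of multiplication by $\sqrt2e^{i\vartheta}$ and $\vartheta$ is within $\varepsilon_0$ of an odd multiple of $\pi/4$.*

*Proof.* Put $h(a,b)=(a-1)(b-1)+1$. For $F=D(a,b)$ or $F=\widetilde D(a,b)$ we have

$$\det(F-P)=h(a,b),\qquad L_P=h(a,s)+h(b,t)+\theta h(a,b),\tag{15}$$

where $s=\delta\phi(a)$, $t=\delta'\phi(b)$ and $\delta,\delta'\in[\alpha,\beta]$. The same formula holds for $Z=-P$ and $Z=\pm P^T$, possibly after changing the signs of all of $a,b,s,t$.

At infinity $L_P$ grows like $|a|^p+|b|^p$, while varying $Z$ changes only terms of lower order. It is therefore enough to show that $L_P>0$ on the closed set $ab\ge0$. This is clear if $a,b\le0$, so let $a,b\ge0$.

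Suppose $\theta=0$. For $a\ge2$ we have $s\ge1$, so $h(a,s)\ge1$. For $1\le a<2$ we have $h(a,s)\ge2-a>0$. For $a<1$ we have $h(a,s)>1-2p\,a^{p-1}(1-a)\ge0$. The same bounds hold for $h(b,t)$.

Suppose $\theta=p-2\in(0,1]$. If $a=M(1+X)\ge1$, then

$$s>m(1+X)^{1+\theta}\ge m\big(1+(1+\theta)X\big),\qquad m(a-1)=\sqrt2+2X.$$

It follows that

$$h(a,s)>\sqrt2\,\theta X+2X^2.\tag{16}$$

If $b=m(1+Y)\le1$, then $Y\ge-1$ and

$$t\le M(1+Y)^{1+\theta}\le M(1+Y)(1+\theta Y),\qquad M(b-1)=2Y-\sqrt2.$$

It follows that

$$h(b,t)\ge-\sqrt2\,\theta Y+\big(2+\theta(m+2Y)\big)Y^2.\tag{17}$$

The coefficient of $Y^2$ is at least $m$, and at least $2$ when $Y\ge0$. So the right sides of (16) and (17) are both at least $-\theta^2/4$.

If $a$ and $b$ lie on the same side of $1$, then $h(a,b)\ge1$, and $L_P\ge\theta-\theta^2/2>0$. Otherwise we may assume $a\ge1\ge b$. Then $h(a,b)=2XY-\sqrt2X+\sqrt2Y$, and the linear terms cancel:

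$$L_P>2X^2+2\theta XY+mY^2\ge0,$$

because $\theta^2\le1<2m$. □

**Proposition 4.3.** *Under (H), every orthotropic law in $\mathcal G_2^{\alpha,\beta}$ is diagonal.*

*Proof.* Take $u^k=(u_1^k,u_2^k)$ and $e_k$ from Lemma 2.4, with $\xi^1\wedge\xi^2>0$. Let $w_j^k$ be the corresponding regular pairs. Since $\langle J_j^k\rangle\to1$, estimate (8) gives

$$\langle(J_j^k)^{-\varepsilon}\rangle\le C.\tag{18}$$

Fix $\Lambda>1$ and let $\mathcal M$ be the centred maximal operator. Let $G_k$ be the set of points where $u^k$ is differentiable and

$$\mathcal Me_k\le\langle e_k\rangle^{1/2}+1/k,\qquad\mathcal M\big(J_j^k+(J_j^k)^{-\varepsilon}\big)\le\Lambda,\quad j=1,2.$$

Since $p>2$, differentiability holds a.e. The complement of $G_k$ in the unit square therefore has measure at most $C/\Lambda+o(1)$.

*Step 1. Blow-up limits.* For arbitrary $x_k\in G_k$ and $r_k>0$, consider the regular pairs

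$$\big(w_j^k(x_k+r_k\,\cdot)-w_j^k(x_k)\big)/r_k.$$

On every disc centred at the origin, the means of their Jacobians lie in $[\Lambda^{-1/\varepsilon},\Lambda]$. So these maps are locally equicontinuous and locally bounded in $W^{1,p}\times W^{1,q}$. They are uniformly proper by (9), and their Jacobians are locally equi-integrable by (8).

A subsequence converges locally uniformly to maps $w_j=(u_j,v_j)$. By weak continuity of Jacobians and lower semicontinuity, these are regular pairs. They satisfy (11), because the rescaled $e_k$ tend to zero in $L^1_{loc}$. Thus Proposition 3.3 applies to every such limit.

*Step 2. Orientation.* For large $k$, we have $u^k(x')\ne u^k(x)$ whenever $x\in G_k$ and $x'\ne x$. Otherwise Step 1 with $r_k=|x_k'-x_k|$ would produce a limit $u$ which is not injective.

The winding number of $u^k-u^k(x)$ on circles centred at $x\in G_k$ is therefore independent of the radius. It equals $1$ for large radii, so $\det\nabla u^k(x)\ge0$. As $\Lambda$ is arbitrary, the measure of $\{\det\nabla u^k<0\}$ in the unit square tends to zero.

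From now on we add the indicator function of this set to $e_k$, and redefine $G_k$ accordingly.

*Step 3. Every blow-up limit satisfies (13).* Let $F=\nabla u$, and let $\Sigma$ have the rows $(\partial_2v_j,-\partial_1v_j)$. The corresponding matrices of the rescaled sequence generate a Young measure. By Step 2, (4) and the bound on $(J_j^k)^{-\varepsilon}$, this measure is concentrated on pure states. At almost every point it commutes with $\det F$ and with the scalar products of corresponding rows of $F$ and $\Sigma$. Fix such a point.

We have $\det F>0$, and (11) gives $\Sigma=\operatorname{diag}(\mu_1,\mu_2)\operatorname{cof}F$. Multiplying the $j$-th rows of $F$ and $\Sigma$ by $\lambda_j$ and $\lambda_j^{p-1}$, with $\lambda_j>0$, preserves pure states. Choose $\lambda_1=\tau\mu_2^{1/p}$ and $\lambda_2=\tau\mu_1^{1/p}$ with $\tau>0$. The barycentre becomes

$$\big(\tau\nabla T,\ \gamma\operatorname{cof}(\tau\nabla T)\big),\qquad\gamma=\tau^{p-2}(\mu_1\mu_2)^{1/q}.$$

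Let $Z$ be as in Lemma 4.2, and put $Q(\tau)=\det(\tau\nabla T-Z)$. Integrating $L_Z>0$ and using $\operatorname{cof}Z=Z$, we obtain

$$(2+\theta)Q(\tau)+(\gamma-1)\tau Q'(\tau)>0\qquad\forall\,\tau>0.\tag{19}$$

The function $Q$ is a strictly convex quadratic with $Q(0)>0$. If its minimum point is positive, then (19) shows that the minimum value is positive. Hence $Q>0$ on $(0,\infty)$.

In complex notation, $|T_{\bar z}|<|T_z-\zeta|$ for every $\zeta\ne0$ in the sectors of half-angle $\varepsilon_0$ around the diagonals. So $T_z$ lies outside these sectors, and its distance from them is at most $\cos\varepsilon_0\,|\operatorname{Im}(e^{\pm i\pi/4}T_z)|$. This gives (13) for any $k_0\in(\cos\varepsilon_0,1)$.

*Step 4. Conclusion.* For large $k$,

$$u_1^k(x+rd)\ne u_1^k(x)\qquad\forall\,x\in G_k,\ r>0,\ d=(1,\pm1).$$

Otherwise a blow-up limit would contradict Step 3 and Corollary 3.4. As in Proposition 4.1, it follows that $\xi^1\cdot d\ne0$ and $(\xi^1\cdot d)(\nabla u_1^k\cdot d)\ge0$ on $G_k$. After possibly exchanging the coordinates, $|\partial_2u_1^k|\le|\partial_1u_1^k|$ on $G_k$.

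By Lemma 2.4 and (18), $\min_i|\partial_iu_1^k|\to0$ in measure. Since $\Lambda$ is arbitrary, $\partial_2u_1^k\to0$ in measure. The same two facts then give $\partial_1u_2^k\to0$ in measure. These derivatives are bounded in $L^p$, so their means tend to zero. Thus $\xi^1_2=\xi^2_1=0$. □

## 5. Turning the axes and substantiation of the critical contrast

**5.1. Mappings with monomial gradients.**

**Lemma 5.1.** *Let $u:\mathbb R^N\to\mathbb R^N$ be Lipschitz, with $u-Fx$ periodic. Suppose that $\nabla u$ lies a.e. in a compact set of monomial matrices with positive determinant. For the periodic control*

$$\delta_i=\det\nabla u\,/\,|\partial_iu|^p,\tag{20}$$

*the correctors are the functions $s\cdot u$, $s\in\mathbb R^N$, and $W(F^Ts)=\det F\sum_j|s_j|^p$.*

*Proof.* Since $\nabla u$ is monomial, the flux of $s\cdot u$ has the components $\sum_j\phi(s_j)(\operatorname{cof}\nabla u)_{ji}$. It is divergence free by Piola's identity. The energy density is $\det\nabla u\sum_j|s_j|^p$, and $\langle\det\nabla u\rangle=\det F$. □

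Now let $N=2$ and fix a small $\eta>0$. Let $\mathcal K_\eta$ consist of the matrices $D(a,b)$ and $\pm\widetilde D(a,b)$ for which $(a,b)$ has distance at most $\eta$ from $(M,m)$ or $(m,M)$.

Call a matrix $F$ *attainable* if, for every bounded open set $O$, there is a Lipschitz map $u$ with $u=Fx$ outside $O$ and $\nabla u\in\mathcal K_\eta$ a.e. in $O$. Taking the unit square for $O$ and extending $u-Fx$ periodically, we obtain a map as in Lemma 5.1.

**Lemma 5.2.** *Let $\mathcal O$ be a bounded open set of matrices, and let $0<\lambda<1$. Suppose that each $F\in\mathcal O$ equals $\lambda A+(1-\lambda)B$, where $A-B$ has rank one, $A$ is attainable, and $B$ is attainable or belongs to $\mathcal O$. Then every $F\in\mathcal O$ is attainable.*

*Proof.* Write $A-B=c\otimes n$ with $|n|=1$. For small $t>0$, put

$$\psi(x)=\min\{1+(1-\lambda)\,n\cdot x,\ 1-\lambda\,n\cdot x,\ 1-t|n^\perp\cdot x|\}.$$

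The set $\{\psi>0\}$ is a rectangle, and the map $Fx+\psi_+c$ is affine on four triangles which partition it. The four gradients are $A$, $B$ and $F\pm t\,c\otimes n^\perp\in\mathcal O$. The triangle with gradient $A$ occupies the fraction $\lambda/2$ of the rectangle.

Fill $O$, up to a null set, with disjoint scaled copies of this construction. On the triangles with attainable gradient, insert an attaining map. On the others, repeat the procedure.

After $l$ steps the unfinished part has measure at most $(1-\lambda/2)^l|O|$. The gradients are uniformly bounded and eventually stationary a.e., so the maps converge to the required one. □

**Proposition 5.3.** *All matrices in some open ball $\mathcal O$ centred at $P$ are attainable. Moreover, $D(M,m)$ is attained by a map whose gradient is not a.e. diagonal.*

*Proof.* The hyperbola $h(a,b)=0$ passes through $(M,m)$. Along it, $a+b$ increases strictly through the value $4$ at that point. Choose two points of the hyperbola within $\eta/2$ of $(M,m)$, one on each side, and add their reflections $(b,a)$. The point $(2,2)$ is interior to the convex hull of these four points.

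Let $X^1,\dots,X^8$ be the corresponding matrices $D(a,b)$ and $\widetilde D(a,b)$. By (15), each $X^l-P$ has rank one. The diagonal and antidiagonal matrices form complementary planes, and $P=\frac12D(2,2)+\frac12\widetilde D(2,2)$. Hence $P$ is interior to the convex hull of the $X^l$. So there is $c_0>0$ such that

$$\max_l\,(X^l-P):E\ge2c_0|E|\qquad\text{for every matrix }E.$$

For $F$ near $P$, we can adjust the entry $b$ to obtain $X^l(F)\in\mathcal K_\eta$ with $X^l(F)-F$ of rank one. This is possible, continuously in $F$, because $\partial_bh=a-1\ne0$.

Let $\mathcal O$ be a ball of small radius $r$ around $P$. For $F=P+E\in\mathcal O$, one of the matrices $X=X^l(F)$ satisfies

$$(X-F):E\ge c_0|E|,\qquad|X-F|\le C_0,$$

where $C_0\ge c_0$ is a constant. Put $\tau=c_0r/(2C_0^2)$ and $B=F-\tau(X-F)$. Then

$$|B-P|^2\le|E|^2-2\tau c_0|E|+\tau^2C_0^2<r^2.$$

The last inequality holds at $|E|=0$ and $|E|=r$, and hence in between by convexity. Since $F=(\tau X+B)/(1+\tau)$, Lemma 5.2 proves the first assertion. Conjugation by $D(1,-1)$ shows that all matrices near $P^T$ are attainable too.

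Let $X_0=D(M,m)$ and $F_1=X_0+t(X_0-P)$ with small $t>0$. For $F$ close to $F_1$, define $B$ by

$$B_{11}=1,\qquad B_{12}=F_{12}/t,\qquad B_{21}=F_{21}/t,\qquad\det(F-B)=0.$$

Then $B$ is close to $P^T$, and $A=(F-tB)/(1-t)$ is diagonal and close to $X_0$. By Lemma 5.2, a neighbourhood of $F_1$ is attainable.

Finally, $P-F_1$ has rank one, and for small $E$,

$$X_0+E=\frac t{1+t}(P+E)+\frac1{1+t}(F_1+E).$$

The construction in Lemma 5.2 gives a map which attains $X_0$ and has mean gradient $P$ on some triangle. Its gradient is therefore not a.e. diagonal. □

**5.2. Main results.** It remains to combine the two halves of the argument. Put

$$W^\circ(\xi)=\sqrt{\alpha\beta}\left(\Big|\frac{\xi_1+\xi_2}{\sqrt2}\Big|^p+\Big|\frac{\xi_1-\xi_2}{\sqrt2}\Big|^p\right).$$

This law is orthotropic. It is not diagonal, since $W^\circ(1,1)\ne W^\circ(1,0)+W^\circ(0,1)$ for $p>2$.

**Theorem 5.4.** *Let $N=2$ and $p>2$.*

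1. *If $\beta/\alpha<(3+2\sqrt2)^p$, then a periodic control has an orthotropic effective law if and only if it is separable. In that case the law is diagonal.*
2. *If $\beta/\alpha>(3+2\sqrt2)^p$, then some periodic control has the effective law $W^\circ$. There is also a nonseparable periodic control with a diagonal effective law.*

*Proof.* The first part is Proposition 4.1 together with Remark 2.3.

For the second part, normalize so that $\alpha\beta=2^{2-p}$. Then $\alpha<\alpha_*<\beta_*<\beta$. For gradients in $\mathcal K_\eta$, the coefficients (20) are $b/a^{p-1}$ and $a/b^{p-1}$. By (14), they lie in $[\alpha,\beta]$ when $\eta$ is small.

Proposition 5.3 and Lemma 5.1 with $F=P$ give the law

$$2^{1-p}\big(|\xi_1+\xi_2|^p+|\xi_1-\xi_2|^p\big)=W^\circ(\xi).$$

With $F=D(M,m)$ they give a diagonal law whose correctors are not of the form in Remark 2.3. That control is not separable. □

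**Theorem 5.5.** *Let $N=2$ and $p>2$, and consider arbitrary sequences of controls satisfying (2).*

1. *If $\beta/\alpha\ge(3+2\sqrt2)^p$, then $W^\circ$ is a limit law.*
2. *Assume that $p\le3$ and $\beta/\alpha<(3+2\sqrt2)^p$, or that $\beta/\alpha\le p2^p$. Then every limit law is diagonal at almost every point where it is orthotropic.*

*Proof.* For $t>1$, Theorem 5.4 gives a control with values in $[\alpha/t,t\beta]$ and effective law $W^\circ$. Truncating its coefficients to $[\alpha,\beta]$ changes the law by a factor between $1/t$ and $t$. Hence $W^\circ\in\mathcal G_2^{\alpha,\beta}$, and Lemma 2.1 gives the first part. The second part follows from Lemma 2.1 and Proposition 4.3. □

**Theorem 5.6.** *Let $N\ge2$ and $p>2$. For every orthotropic law $W$ on $\mathbb R^N$ there are $0<\alpha\le\beta<\infty$, depending on $W$, such that $W$ is the limit law of a sequence of controls satisfying (2).*

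*Proof.* Up to a positive factor, $W(F^Ts)=\det F\sum_j|s_j|^p$ for some $F$ with $\det F>0$.

Let $\mathcal O$ be the ball of Proposition 5.3. Since $P^8=16I$, products of positive multiples of elements of $\mathcal O$ fill a neighbourhood of $I$. They therefore fill the connected group $GL_2^+$. Copies of this group in the coordinate planes generate $GL_N^+$. Thus $F=F_n\cdots F_1$, where $F_l$ acts in one coordinate plane as an element of $c_l\mathcal O$, with $c_l>0$, and as the identity on the other coordinates.

Approximate each $F_l$ by a rational matrix of the same form, with the same $c_l$. By Proposition 5.3, each approximant is the mean gradient of a map as in Lemma 5.1. The compact set containing its gradient does not depend on the approximation.

Such maps can be composed. Let $u$ and $u'$ have mean gradients $A$ and $A'$, and let $k$ be a positive integer such that $kA$ has integer entries. Then $u'(ku(x))/k-A'Ax$ is periodic. Since $\det\nabla u>0$, preimages of null sets under $u$ are null. The gradient of the composition is therefore $\nabla u'(ku)\nabla u$ a.e., which is again monomial.

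Lemma 5.1 now yields effective laws converging to $W$, with coefficients in one fixed interval $[\alpha,\beta]$. Lemma 2.1 completes the proof. □

**Remark 5.7.** Three questions are not settled here. The first is whether a single periodic control can turn the axes when $\beta/\alpha=\kappa_p$. The second is the exact threshold for arbitrary sequences when $p>3$; the restriction $p\le3$ enters only through Lemma 4.2. The third is rigidity at low contrast for $N\ge3$.
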